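# A Conditionally Tight Approximation for Submodular Maximization under a Coverage Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *submodular maximum coverage problem* (SMCP) with a budget that may not be exceeded. The objective is any monotone submodular function, given by a value oracle. Each element uses at most $r$ of $N$ resources, and a set pays for the union of its resources. For all fixed $r$ and $\varepsilon>0$, we give an $O(N^{(r-1)/4+\varepsilon})$-approximation in expected polynomial time. The algorithm alternates between tightening a Nemhauser upper bound and searching for a region where that bound is concentrated on a good solution. Under the Hypergraph Dense versus Random conjecture, the exponent is optimal for every $r\ge2$, even for modular objectives. As special cases, the exponent for Densest $k$-Subhypergraph on 3-uniform hypergraphs drops from $0.698$ to $1/2$, and the exponent for Quadratic Knapsack drops from $2/5$ to $1/4$.

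## 1 Introduction

Summarization, sensor placement and the design of rule-based classifiers all ask for a set that maximizes a submodular function. When the cost of a set is additive, greedy methods achieve the ratio $1-1/e$ [3, 4]. Often, however, costs are shared. Two detection rules may interrupt the same legitimate transaction, and two training sentences may need the same vocabulary word.

Iyer and Bilmes [2] modeled this as maximizing a submodular $g(X)$ subject to a submodular constraint $f(X)\le b$. Their main guarantees are bicriteria and allow the budget to be exceeded. Du, Hua and Yang [1], who call the problem SMCP, sought a guarantee *within* the budget. They proposed a variational EM algorithm based on Nemhauser's inequality and stated a ratio of $(1-\kappa_g)(1-2\Delta_f/b)$, where $\kappa_g$ is the curvature of $g$ and $\Delta_f=\max_j f(j)$. That ratio does not hold (Section 2.2), which leaves the question of what can be guaranteed.

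We answer this question for coverage costs, the type used in their applications, when each element uses at most a fixed number $r$ of the $N$ resources. Scale the resource costs to be at least 1. We obtain the approximation factor
$$O\big(N^{(r-1)\beta(1-\beta)+\varepsilon}\big),\qquad \beta=\min\{1/2,\ \log_N b\},$$
with no dependence on curvature (Theorem 7). Under a conjecture of Chlamtáč, Dinitz and Makarychev [8], this exponent is optimal for every $r\ge 2$ and every $\beta\in(0,1/2]$ (Theorem 8). The method is variational, but we apply Nemhauser's inequality to the objective rather than to the constraint.

## 2 Problem Definition

### 2.1 Formulation

Let $g:2^{[n]}\to\mathbb R_{\ge0}$ be monotone and submodular with $g(\emptyset)=0$, and write $g(X\mid Y)=g(X\cup Y)-g(Y)$. Let $U$ be a set of $N$ resources with costs $c(u)\ge1$. Element $j$ uses a set $\Gamma(j)\subseteq U$ with $|\Gamma(j)|\le r$. Given $b\geq 1$, the problem is
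$$\max_X\ g(X)\quad\text{s.t.}\quad f(X)=\sum_{u\in\bigcup_{j\in X}\Gamma(j)}c(u)\ \le\ b. \tag{1}$$
We denote the optimal value by OPT. With unit costs we may take $r=\Delta_f$. Oracle calls and arithmetic operations take unit time.

Fix $r\ge1$ and $\varepsilon\in(0,1]$, and set
$$k=\lceil 2r/\varepsilon\rceil,\qquad \delta=\frac{\varepsilon}{22r(k+r)},\qquad \Lambda=N^\delta,\qquad \alpha=N^{(r-1)\beta(1-\beta)+\varepsilon}.$$
Logarithms are to base $N$ unless marked otherwise. We assume
$$\Lambda\ge\max\{(2+\log_2N)^r,\ 2^{r+4}\}.$$
Otherwise $N$ is bounded by a constant, and we can try every set of resources.

### 2.2 Related Problems

When $f$ is also given by an oracle, even bicriteria algorithms must lose a factor of about $\sqrt n$ [2, 5].

With unit costs and $g(X)=|X|$, problem (1) is Densest $k$-Subhypergraph. For $r=2$, Bhaskara et al. [6] gave an $O(N^{1/4+\varepsilon})$-approximation and introduced the log-density framework. On random hypergraphs, that framework predicts the exponent $(r-1)/4$. For $r=3$, the best worst-case exponent we know of is $4(4-\sqrt3)/13\approx0.698$, due to Chlamtáč et al. [7]. With general costs, modular $g$ and $r=2$, the problem is Quadratic Knapsack, for which Taylor [10] obtained the exponent $2/5$. Minimum $k$-Union [8] and Red-Blue Set Cover [9] are covering counterparts of (1).

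The ratio stated in [1] already fails on graphs. Let $b\ge8$ be even, and take a clique on $b$ vertices together with a disjoint matching of $b/2$ edges. The elements are the edges, and $f$ counts endpoints. Give matching edges value 2 and clique edges value 1, so that $\kappa_g=0$ and $\Delta_f=2$. Started from $\emptyset$, the algorithm of [1] selects the matching and keeps it. Its value is $b$, whereas $\mathrm{OPT}\ge b(b-1)/2$. The proof in [1] treats an optimal solution as feasible for the surrogate constraint, which it need not be.

Several of our ingredients have precedents. The moves of our search descend from the hair and backbone steps of [6, 8]. Sweeping a parameter through a family of density problems resembles the principal partition of a submodular function [15]. Filtering by marginal values against a random sample is in the spirit of Sample&Prune [13], and partial solutions are accumulated as in recursive greedy algorithms [14].

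## 3 Variational Bounds

### 3.1 Tables

We represent an element by the tuple of its resources. A *table* $(W,g)$ has a nonempty set of *columns* $A\subseteq[r]$, a set of *rows* $W\subseteq U^A$, and a normalized monotone submodular function $g$ on $2^W$. Column $\sigma$ has an integer *price* $c_\sigma\in[1,N]$. We use the following notation.

- $V_\sigma(X)$ is the set of entries in column $\sigma$ of the rows of $X$, and $v_\sigma=|V_\sigma(W)|$.
- $\operatorname{price}(X)=\sum_{\sigma\in A}c_\sigma|V_\sigma(X)|$.
- $W[\sigma,Z]=\{e\in W:e_\sigma\in Z\}$. We write $W[\sigma,u]$ when $Z=\{u\}$.
- For a family $T=(T_\sigma)$ of resource sets, $W[T]=\{e\in W:e_\sigma\in T_\sigma\text{ for all }\sigma\in A\}$.

The *weight* $w(X)=\sum_{e\in X}g(e)$ is a modular upper bound on $g$. We write $w_g$ when the function needs to be named. The *volume* of the table is
$$s(W)=\max_{\sigma\in A}\ \max_u\ v_\sigma\, w(W[\sigma,u]).$$
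It satisfies
$$w(W)\le s(W),\qquad w(W[\sigma,Z])\le s(W)\,|Z|/v_\sigma. \tag{2}$$

**Lemma 1 (Splitting).** *In polynomial time, $W$ can be partitioned into at most $\Lambda$ nonempty sets, each of volume at most $2w(W)$.*

*Proof.* In each column $\sigma$, put the entry $u$ in class $i$ if $i\ge0$ is the least integer with $w(W[\sigma,u])\le2^iw(W)/N$. There are at most $2+\log_2N$ classes, and class $i$ has at most $2N/2^i$ entries. Partition the rows by the classes of their entries. ∎

We call these sets the *parts* of $W$.

### 3.2 Lower Bound for $g$

A *minorant* of $g$ is a vector $y\in\mathbb R_{\ge0}^W$ with $y(X)\le g(X)$ for all $X\subseteq W$. Given $X=\{e_1,\dots,e_l\}$, set $y(e_i)=g(e_i\mid\{e_1,\dots,e_{i-1}\})$, and set $y=0$ outside $X$. This is the permutation bound of [1, 2, 11]. It is a minorant supported on $X$, with $y(X)=g(X)$.

### 3.3 Upper Bound for $g$

An *anchor* is a family $Y=(Y_\sigma)_{\sigma\in A}$ with $Y_\sigma\subseteq V_\sigma(W)$. It gives each row $e$ its own variational parameter and marginal value:
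$$\Theta_e=\{e'\in W\setminus\{e\}:\ e'_\sigma\in Y_\sigma\cup\{e_\sigma\}\text{ for all }\sigma\in A\},\qquad a(e)=g(e\mid\Theta_e).$$
Define
$$g_Y(X)=\min_{X'\subseteq X}\Big(g(X')+\sum_{e\in X\setminus X'}a(e)\Big).$$
This convolution of $g$ with a nonnegative modular function is normalized, monotone and submodular [11]. It can be evaluated in strongly polynomial time by submodular minimization [12]. Clearly $g_Y\le g$ and $g_Y(e)\le a(e)$.

For a family $T$ and a set $B\subseteq A$, let $W[Y_B,T]$ be the set of rows $e$ with $e_\sigma\in Y_\sigma$ for $\sigma\in B$ and $e_\sigma\in T_\sigma$ for $\sigma\in A\setminus B$. The next lemma says that a solution $T$ either keeps its value under $g_Y$, or can have some of its columns replaced by the anchor.

**Lemma 2 (Nemhauser Bound).** *For every $T$,*
$$g(W[T])\le g_Y(W[T])+\sum_{\emptyset\ne B\subseteq A}g(W[Y_B,T]).$$

*Proof.* Let $X_0=\bigcup_{B\ne\emptyset}W[Y_B,T]$. If $e\in W[T]$ and $e'\in\Theta_e$, then $e'\in W[Y_B,T]$ for the nonempty set $B=\{\sigma:e'_\sigma\ne e_\sigma\}$. Hence $\Theta_e\subseteq X_0$, and so $g(e\mid X_0)\le a(e)$. For any $X'\subseteq W[T]$, Nemhauser's inequality [3] gives
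$$g(W[T])\le g(X_0\cup X')+\sum_{e\in W[T]\setminus X'}g(e\mid X_0)\le g(X_0)+g(X')+\sum_{e\in W[T]\setminus X'}a(e).$$
Minimize over $X'$ and apply subadditivity to $g(X_0)$. ∎

## 4 Variational Optimization

Fix a target $\rho>0$ for the value per unit price. Every table we meet will satisfy
$$w(W)\le N^{4r}\rho. \tag{3}$$

The procedure $\mathrm{SOLVE}(j,W,g,m)$ receives a *level* $j\in\{0,\dots,k\}$, a nonempty table, and an integer $m$ with $\max_{\sigma\in A}c_\sigma\le m\le4N$. It looks for a set of value at least $\rho m$ and price $O(m)$. If it fails, it returns a *list* $\mathcal L$ of pairs $(\sigma,Z)$ with $\emptyset\ne Z\subseteq V_\sigma(W)$. Its caller uses this list to decide where to search next.

### 4.1 E Step: Estimate the Anchor

Let $n_\sigma=\min\{v_\sigma,\lfloor m/c_\sigma\rfloor\}$ and $q=\prod_{\sigma\in A}(n_\sigma/v_\sigma)$.

**Lemma 3 (Anchor).** *In expected polynomial time, we can find an anchor with $|Y_\sigma|=n_\sigma$ for all $\sigma$ and*
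$$q\sum_{e\in W}a(e)\le g(W[Y])+\rho. \tag{4}$$

*Proof.* Choose the $Y_\sigma$ independently and uniformly among the $n_\sigma$-subsets of $V_\sigma(W)$. Each row lies in $W[Y]$ with probability $q$.

Fix a row $e$. In every column with $e_\sigma\notin Y_\sigma$, replace a uniformly random member of $Y_\sigma$ by $e_\sigma$. The resulting anchor has the law of $Y$ conditioned on $e\in W[Y]$, and the replacement can only shrink $\Theta_e$. By submodularity, $\mathbb E[a(e)]\le\mathbb E[a(e)\mid e\in W[Y]]$.

For $e\in W[Y]$ we have $\Theta_e=W[Y]\setminus\{e\}$. Therefore
$$\mathbb E\Big[q\sum_{e\in W}a(e)\Big]\le\mathbb E\sum_{e\in W[Y]}g\big(e\mid W[Y]\setminus\{e\}\big)\le\mathbb E\,g(W[Y]).$$
The variable $g(W[Y])-q\sum_e a(e)$ thus has nonnegative mean, and it never exceeds $w(W)$. So it is at least $-\rho$ with probability at least $\rho/(\rho+w(W))\ge1/(1+N^{4r})$. Resample until (4) holds. ∎

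From this anchor we form *candidates* $(j',H,G)$, each consisting of a level and a table.

- **Replacement candidates.** For each nonempty $B\subsetneq A$, take the rows of $W$ with $e_\sigma\in Y_\sigma$ for all $\sigma\in B$. Let $H$ be their projection onto the columns $A\setminus B$. For $X\subseteq H$, let $\operatorname{lift}(X)$ be the set of those rows that project into $X$. Put $G(X)=g(\operatorname{lift}(X))$ and $j'=j$.
- **Tightened candidates.** Let $H$ be any part of the table $(W,g_Y)$. Put $G=g_Y$, $j'=j+1$ and $\operatorname{lift}(X)=X$.

In both cases $G$ is normalized, monotone and submodular, and $G(X)\le g(\operatorname{lift}(X))$. By subadditivity, every column $\sigma$ of $H$ satisfies
$$w_G(H[\sigma,Z])\le w_g(W[\sigma,Z])\quad\text{for all }Z. \tag{5}$$
Restricting a table, or replacing $G$ by $G(\cdot\mid X)$, cannot increase weights either. Hence (3) is preserved throughout.

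### 4.2 M Step: Search and Accumulate

Let $R=\lceil4r/\delta\rceil+2$.

> **Algorithm 1: $\mathrm{SOLVE}(j,W,g,m)$**
>
> 1. Set $\mathcal L=\{(\sigma,\{u\}):\sigma\in A,\ u\in V_\sigma(W)\}$. If $j=k$, fail and return $\mathcal L$.
> 2. **E step.** Find $Y$ by Lemma 3. If $g(W[Y])\ge\rho m$, succeed with $W[Y]$.
> 3. **M step.** For each candidate $(j',H,G)$, set $X=\emptyset$ and repeat:
>    - Run $\mathrm{SEARCH}(j',H,G(\cdot\mid X),m)$.
>    - If it finds nothing, go to the next candidate. Otherwise add its output to $X$.
>    - If $G(X)\ge\rho m$, succeed with $\operatorname{lift}(X)$.
> 4. Fail and return $\mathcal L$.

> **Algorithm 2: $\mathrm{SEARCH}(j',H,G',m)$**, where $H$ has column set $S$
>
> All parts are taken with respect to $G'$. Let $\mathcal F_1$ be the set of parts of $H$. For $i=1,\dots,R$ and each $W'\in\mathcal F_i$:
>
> 1. Run $\mathrm{SOLVE}(j',W',G',m')$ for each integer $m'$ with $\max_{\sigma\in S}c_\sigma\le m'\le m$. If a call succeeds, return its output.
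> 2. For each $\sigma\in S$, add $(\sigma,V_\sigma(W'))$ to the list $\mathcal L$ of the SOLVE call that started this search.
> 3. Form the *offspring* of $W'$. These are the sets $H[\sigma,V_\sigma(W')]$ for $\sigma\in S$, and the sets $W'[\sigma,Z]$ for each pair $(\sigma,Z)$ in a list returned in line 1. Put the parts of every offspring into $\mathcal F_{i+1}$.
>
> If no call succeeds, report that nothing was found.

## 5 Theoretical Analysis

The *depth* of a call to SOLVE is $d=k-j+|A|\ge1$. Every recursive call has smaller depth.

**Proposition 4 (Soundness).** *SOLVE runs in expected polynomial time. If it succeeds, its output has value at least $\rho m$ and price at most $r(2^d-1)m$.*

*Proof.* We use induction on $d$. The bound on the value is immediate, and $W[Y]$ has price at most $rm$.

In the M step, a successful call with parameter $m'$ raises $G(X)$ by at least $\rho m'$. So, for one candidate, the parameters of all successful calls except the last sum to less than $m$. Their total is therefore at most $2m$. Lifting adds at most $rm$ to the price, which is then at most $2m\cdot r(2^{d-1}-1)+rm=r(2^d-1)m$.

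There are at most $2^r+\Lambda$ candidates and at most $m$ searches for each. Inductively, recursive calls return lists of polynomial length. Since $R$ is constant, every $\mathcal F_i$ has polynomial size, and so does $\mathcal L$. Each evaluation of $G'$ takes polynomially many evaluations of $g$. Finally, $d\le k+r$ is constant. ∎

We now show that SOLVE cannot fail when a good solution exists. For $\gamma\in[0,1]$ and $v,t>0$, define
$$h_\gamma(v,t)=\Big(\beta^2+\frac1k-\gamma\Big)\log v+(1-2\beta+\gamma)\log t.$$
Let $\gamma'\in\{\gamma,\gamma+1/k\}$ with $\gamma'\le1$. For $v\ge1$,
$$h_{\gamma'}(v,v^\gamma)=\Big((\beta-\gamma)^2+\frac1k-(\gamma'-\gamma)(1-\gamma)\Big)\log v\ge0.$$
The coefficient of $\log t$ in $h_{\gamma'}$ lies in $[0,2]$. Consequently,
$$v\ge1\ \text{ and }\ t\ge v^\gamma/\Lambda^4\quad\Longrightarrow\quad h_{\gamma'}(v,t)\ge-8\delta. \tag{6}$$

Consider a failed call $\mathrm{SOLVE}(j,W,g,m)$ that returns $\mathcal L$, and put $\gamma=j/k$ and $s=s(W)$. For a nonzero minorant $y$ of $g$, put $p=y(W)$ and $t_\sigma=|V_\sigma(\operatorname{supp}y)|$. For each $\sigma\in A$, define the potential
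$$\Psi_\sigma=\log\frac{p}{\rho c_\sigma t_\sigma}-\gamma\log\frac{s}{\rho c_\sigma v_\sigma}-\frac1k\log v_\sigma-\sum_{\tau\in A\setminus\{\sigma\}}h_\gamma(v_\tau,t_\tau).$$
We call $y$ a *witness* for the call if the following conditions hold.

- **(W1)** $c_\sigma t_\sigma\le m$ for all $\sigma\in A$, and $p\ge\Lambda^2\rho m$.
- **(W2)** $y(W[\sigma,Z])\le\Lambda^3p\,(|Z|/v_\sigma)^\gamma$ for all $(\sigma,Z)\in\mathcal L$.
- **(W3)** $\Psi_\sigma\ge10r\delta d$ for all $\sigma\in A$.

At $\gamma=0$, a positive potential says that $y$ beats the target by roughly the approximation factor. At $\gamma=1$, it would force the lower bound $y$ to exceed the upper bound $w$. The proof passes a witness down the recursion until it reaches this contradiction.

**Lemma 5.** *If (W2) and (W3) hold, then $j<k$. Moreover, every $\sigma\in A$ satisfies $h_\gamma(v_\sigma,t_\sigma)\ge-8\delta$ and $p\ge\Lambda^2\rho c_\sigma t_\sigma$.*

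*Proof.* Some entry $u$ has $y(W[\sigma,u])\ge p/t_\sigma$. Since $(\sigma,\{u\})\in\mathcal L$, condition (W2) gives $t_\sigma\ge v_\sigma^\gamma/\Lambda^3$. The bound on $h_\gamma$ follows from (6).

We also have $y\le w$, so (2) gives $p/t_\sigma\le s/v_\sigma$. Hence
$$10r\delta\le\Psi_\sigma\le(1-\gamma)\log\frac{p}{\rho c_\sigma t_\sigma}+8(r-1)\delta.$$
So $\gamma<1$, and the logarithm is at least $2\delta$. ∎

**Theorem 6 (Completeness).** *In every execution, a failed call has no witness.*

*Proof.* Suppose otherwise. Take a failed call of least depth that has a witness $y$. By Lemma 5, $j<k$. So the call computed an anchor $Y$ with $g(W[Y])<\rho m$ and then tried every candidate. We construct a witness for one of its failed recursive calls.

**Step 1: the resources that carry $y$.** Let
$$T_\sigma=\{u:\ y(W[\sigma,u])\ge p/(2rt_\sigma)\}.$$
Then $|T_\sigma|\le t_\sigma$. The rows with $e_\sigma\notin T_\sigma$ have $y$-mass at most $p/(2r)$, so $g(W[T])\ge y(W[T])\ge p/2$. By (W2) and $2r\le\Lambda$,
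$$|T_\sigma\cap Z|\le\Lambda^4t_\sigma(|Z|/v_\sigma)^\gamma\qquad\text{for all }(\sigma,Z)\in\mathcal L. \tag{7}$$

**Step 2: the candidate.** We find a candidate $(j',H,G)$ with
$$G(H[T])\ge p/(4\Lambda). \tag{8}$$
Let $S$ denote its column set, and put $\gamma'=j'/k$ and $x_\sigma=\max_uw_G(H[\sigma,u])$. For any candidate, (2) and (5) give
$$x_\sigma\le s/v_\sigma\qquad(\sigma\in S). \tag{9}$$

*Case 1: $g(W[Y_B,T])\ge p/2^{r+2}$ for some nonempty $B\subseteq A$.* Since $p/2^{r+2}\ge\rho m>g(W[Y])$, we have $B\ne A$. The replacement candidate for $B$ has $\operatorname{lift}(H[T])=W[Y_B,T]$, so it satisfies (8). Here $S=A\setminus B$ and $\gamma'=\gamma$.

*Case 2: there is no such $B$.* Lemma 2 gives $g_Y(W[T])\ge p/4$. By subadditivity, some tightened candidate satisfies (8). Here $S=A$ and $\gamma'=\gamma+1/k$.

In Case 2 we get a second bound on $x_\sigma$. No $Y_\sigma$ equals $V_\sigma(W)$, since otherwise $B=\{\sigma\}$ would put us in Case 1. Thus $n_\sigma=\lfloor m/c_\sigma\rfloor\ge\max\{t_\sigma,\ m/(2c_\sigma)\}$ in every column. By (4), for each $\sigma$,
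$$w_{g_Y}(W)\le\sum_{e\in W}a(e)\le\frac{2\rho m}{q}\le4\rho c_\sigma v_\sigma\prod_{\tau\ne\sigma}\frac{v_\tau}{t_\tau}.$$
The part $H$ has volume at most $2w_{g_Y}(W)$, and $8\le\Lambda$. Therefore
$$\frac{x_\sigma}{\rho c_\sigma}\le\Lambda\,\frac{v_\sigma}{|V_\sigma(H)|}\prod_{\tau\ne\sigma}\frac{v_\tau}{t_\tau}\qquad\text{(in Case 2).} \tag{10}$$

**Step 3: a new minorant.** Consider the last search for this candidate, which found nothing. It uses $G'=G(\cdot\mid X)$ for a set $X$ with $G(X)<\rho m\le p/\Lambda^2$. Since $\Lambda>4(r+1)$,
$$G'(H[T])\ge\frac{p}{4\Lambda}-\frac{p}{\Lambda^2}>\frac{rp}{\Lambda^2}.$$
By Section 3.2, $G'$ has a minorant $z$ supported on $H[T]$ with total mass $G'(H[T])$.

While some $\sigma\in S$ and entry $u$ satisfy $0<z(H[\sigma,u])<p/(\Lambda^2t_\sigma)$, set $z$ to zero on $H[\sigma,u]$. This happens at most $|T_\sigma|\le t_\sigma$ times in column $\sigma$, so the total loss is at most $rp/\Lambda^2$. We are left with a nonzero minorant such that
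$$z(H[\sigma,u])\ge\frac{p}{\Lambda^2t_\sigma}\qquad\text{for all }\sigma\in S\text{ and }u\in V_\sigma(\operatorname{supp}z). \tag{11}$$
In particular, $z(H)\ge\rho$ by (W1).

**Step 4: a locally densest table.** In this step and the next, weights and volumes of subsets of $H$ refer to $G'$. We claim that some $W'\in\mathcal F_1\cup\dots\cup\mathcal F_R$ has $z(W')>0$ and
$$z(D)\le\Lambda^3z(W')\Big(\frac{w(D)}{s(W')}\Big)^{\gamma'}\quad\text{for every offspring }D\text{ of }W'\text{ with }z(D)>0. \tag{12}$$

For $z(W')>0$, define the density $\phi(W')=z(W')/s(W')^{\gamma'}$. Since $z(W')\le w(W')\le s(W')$, every density is at most $z(H)^{1-\gamma'}$.

By Lemma 1, every $D\subseteq H$ with $z(D)>0$ has a part of density at least $z(D)/(2\Lambda w(D)^{\gamma'})$. Apply this to $D=H$, and use $w(H)\le N^{4r}\rho\le N^{4r}z(H)$. It follows that some member of $\mathcal F_1$ has density at least $z(H)^{1-\gamma'}/(2\Lambda N^{4r})$.

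If $W'\in\mathcal F_i$ violates (12), then some part of the violating offspring lies in $\mathcal F_{i+1}$ and has density greater than $\Lambda\phi(W')$. This cannot happen $R$ times in succession, because $\Lambda^R>2\Lambda N^{4r}$. The claim follows.

**Step 5: the new witness.** Let $y'$ be the restriction of $z$ to $W'$, and define $p'$, $t'_\sigma$, $v'_\sigma$ and $s'$ from $y'$ and $W'$. Put $m'=\max_{\sigma\in S}c_\sigma t'_\sigma$. Since $1\le t'_\sigma\le t_\sigma$, the search made the call $\mathrm{SOLVE}(j',W',G',m')$, and that call failed. We verify that $y'$ is a witness for it.

If $(\sigma,Z)$ is in the list it returned, then $W'[\sigma,Z]$ is an offspring of $W'$ of weight at most $s'|Z|/v'_\sigma$. So (12) gives (W2).

For (W3), fix $\sigma\in S$ and consider the offspring $D=H[\sigma,V_\sigma(W')]$. We have $w(D)\le v'_\sigma x_\sigma$, and (11) gives $z(D)\ge t'_\sigma p/(\Lambda^2t_\sigma)$. Substituting into (12) and taking logarithms yields
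$$\log\frac{p'}{\rho c_\sigma t'_\sigma}-\gamma'\log\frac{s'}{\rho c_\sigma v'_\sigma}\ \ge\ \log\frac{p}{\rho c_\sigma t_\sigma}-\gamma'\log\frac{x_\sigma}{\rho c_\sigma}-5\delta. \tag{13}$$

For each $\tau\in S$, the search added $(\tau,V_\tau(W'))$ to $\mathcal L$. Hence (7) gives
$$t'_\tau\le|T_\tau\cap V_\tau(W')|\le\Lambda^4t_\tau(v'_\tau/v_\tau)^\gamma.$$
By (6),
$$h_{\gamma'}(v_\tau,t_\tau)-h_{\gamma'}(v'_\tau,t'_\tau)=h_{\gamma'}\big(v_\tau/v'_\tau,\ t_\tau/t'_\tau\big)\ge-8\delta. \tag{14}$$
Combining (13) and (14), the potential of $y'$ satisfies
$$\Psi'_\sigma\ge\log\frac{p}{\rho c_\sigma t_\sigma}-\gamma'\log\frac{x_\sigma}{\rho c_\sigma}-\frac1k\log v'_\sigma-\sum_{\tau\in S\setminus\{\sigma\}}h_{\gamma'}(v_\tau,t_\tau)-(8|S|-3)\delta. \tag{15}$$

In Case 1 we have $\gamma'=\gamma$. Using (9), $v'_\sigma\le v_\sigma$ and Lemma 5,
$$\Psi'_\sigma\ge\Psi_\sigma+\sum_{\tau\in B}h_\gamma(v_\tau,t_\tau)-8|S|\delta\ge\Psi_\sigma-8r\delta.$$

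In Case 2, take the logarithms of (9) and (10) with weights $\gamma$ and $1/k$. Since $v'_\sigma\le|V_\sigma(H)|$,
$$\gamma'\log\frac{x_\sigma}{\rho c_\sigma}\le\gamma\log\frac{s}{\rho c_\sigma v_\sigma}+\frac1k\Big(\delta+\log\frac{v_\sigma}{v'_\sigma}+\sum_{\tau\ne\sigma}\log\frac{v_\tau}{t_\tau}\Big).$$
Substitute this into (15) and use the identity $h_{\gamma'}(v,t)+\frac1k\log(v/t)=h_\gamma(v,t)$. The result is again $\Psi'_\sigma\ge\Psi_\sigma-8r\delta$.

The depth has dropped by at least one, so (W3) holds for $y'$ in both cases. Lemma 5 applied to $y'$ now gives $p'\ge\Lambda^2\rho m'$, which completes (W1). We have found a failed call of smaller depth with a witness, a contradiction. ∎

**Theorem 7 (Approximation Ratio).** *For all fixed $r\ge1$ and $\varepsilon>0$, there is a randomized algorithm for problem (1) that runs in expected polynomial time and always returns a set $X$ with*
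$$f(X)\le b\qquad\text{and}\qquad g(X)\ge\Omega\big(N^{-(r-1)\beta(1-\beta)-\varepsilon}\big)\cdot\mathrm{OPT}.$$
*The hidden constant depends only on $r$ and $\varepsilon$.*

*Proof.* By the reduction in the Appendix, we may assume that every $\Gamma(j)$ is nonempty and contains only resources of cost at most $b/(2r)$. We also assume $\mathrm{OPT}>0$.

*The calls.* Write each $\Gamma(j)$ as an $r$-tuple, repeating entries if necessary. These tuples are the rows. The value of a set of rows is the value of all elements with those tuples, which is again a monotone submodular function.

For each resource in use, let $\hat c(u)$ be the least power of two that is at least $\max\{1,c(u)N/b\}$. Then $1\le\hat c(u)\le N$. Group the rows $e$ by the vector $(\hat c(e_1),\dots,\hat c(e_r))$. This gives at most $\Lambda$ tables, each with that vector as its column prices.

Let $g_{\max}$ be the largest value of a single row. Every row is feasible by itself, so $g_{\max}\le\mathrm{OPT}\le N^rg_{\max}$. For each table $W$ and each $K=2^ig_{\max}$ with $0\le i\le r\log_2N$, run $\mathrm{SOLVE}(0,W,g,4N)$ with
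$$\rho=\frac{K}{4N\alpha}.$$
Condition (3) holds, because $\alpha\le N^r$ and $w(W)\le N^rK=4N^{r+1}\alpha\rho\le N^{4r}\rho$.

*One call succeeds.* Take $K\in(\mathrm{OPT}/2,\mathrm{OPT}]$, and let $O$ be the set of resources used by an optimal solution. Then $|O|\le b$ and
$$\sum_{u\in O}\hat c(u)\le\sum_{u\in O}2\big(1+c(u)N/b\big)\le4N.$$
By subadditivity, in one of the tables the rows with all entries in $O$ have value $p\ge K/\Lambda$. Let $y$ be a minorant of mass $p$ supported on these rows, and suppose that the call on this table fails.

We have $c_\sigma t_\sigma\le4N=m$ and $p\ge(\alpha/\Lambda)\rho m\ge\Lambda^2\rho m$, so (W1) holds. Condition (W2) is trivial at $\gamma=0$. Either $\beta=1/2$ or $\log t_\tau\le\log b=\beta$, and in both cases $h_0(v_\tau,t_\tau)\le\beta(1-\beta)+1/k$. Therefore
$$\Psi_\sigma\ge\log\alpha-\delta-\frac rk-(r-1)\beta(1-\beta)\ge\frac\varepsilon2-\delta\ge10r\delta(k+r).$$
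So $y$ is a witness, contradicting Theorem 6.

*Meeting the budget.* By Proposition 4, this call returns rows of value at least $K/\alpha\ge\mathrm{OPT}/(2\alpha)$. Since $c(u)\le\hat c(u)b/N$, the resources used by any successful call cost at most $4r2^{k+r}b$.

Pack these resources greedily into blocks of cost at most $b/r$. Every block except possibly the last costs more than $b/(2r)$, so there are at most $C=8r^22^{k+r}+1$ blocks. Group the returned rows by the blocks that contain their $r$ entries. Each of the at most $C^r$ groups is feasible for (1). By subadditivity, one of them retains a $C^{-r}$ fraction of the value. Output the best group over all successful calls. ∎

For the matching lower bound we use the following conjecture, understood to cover randomized algorithms.

**Hypergraph Dense versus Random** ([8, Conjecture 1.5]). *Fix $r$ and constants $0<\lambda'<\lambda<r-1$, and let $b^{1+\lambda'}\le N^{(1+\lambda)/2}$. No polynomial-time algorithm distinguishes with high probability between the following two $r$-uniform hypergraphs on $N$ vertices:*

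- *a random one, in which each edge is present independently with probability $N^{\lambda-r+1}$;*
- *an adversarial one, in which some $b$ vertices induce average degree $b^{\lambda'}$.*

The deduction below is the standard log-density calculation of [6, 8].

**Theorem 8 (Tightness).** *Assume this conjecture, and fix $r\ge2$, $\beta\in(0,1/2]$ and $\varepsilon>0$. No polynomial-time algorithm approximates (1) within $N^{(r-1)\beta(1-\beta)-\varepsilon}$, even when $b=\lfloor N^\beta\rfloor$, all costs are 1, and $g(X)=|X|$.*

*Proof.* Let the resources be the vertices and the elements be the edges. Put $\lambda=(r-1)(1-\beta)$ and $\lambda'=\lambda-\varepsilon$, where we may assume $\varepsilon<\lambda$. The conjecture applies because $\beta\le1/2$.

In the random case, a fixed set of $b$ vertices induces at most $b^rN^{-(r-1)\beta}\le b$ edges in expectation. The probability that some such set induces at least $b\ln N$ edges is at most $N^b(e/\ln N)^{b\ln N}=o(1)$.

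In the adversarial case, $\mathrm{OPT}\ge b^{1+\lambda'}/r$. An $N^{\beta\lambda-\varepsilon}$-approximation would find $\Omega(bN^{\varepsilon(1-\beta)})$ edges on at most $b$ vertices, and would therefore distinguish the two cases. ∎

## 6 Applications

**Rule selection.** In the classifier of [1], $g$ is the value of the detected frauds and $f$ counts the interrupted legitimate transactions. For fixed $\Delta_f\ge1$ and $N$ legitimate transactions, Theorem 7 gives an $O(N^{(\Delta_f-1)/4+\varepsilon})$-approximation that respects the interruption limit.

**Densest $k$-Subhypergraph.** With unit costs and $g(X)=|X|$, we obtain the factor $O(N^{(r-1)/4+\varepsilon})$ on $r$-uniform hypergraphs. For $r=2$ this recovers the exponent of [6]. For $r=3$ it lowers the exponent $0.698$ of [7] to $1/2$.

**Quadratic Knapsack.** Take the knapsack items as resources. Take the singletons and pairs of items as elements, with their nonnegative profits as a modular objective. Theorem 7 with $r=2$ gives the factor $O(N^{1/4+\varepsilon})$, improving on $O(N^{2/5+\varepsilon})$ [10].

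By Theorem 8, each of these exponents is optimal under the conjecture.

## 7 Conclusions

For coverage costs with at most $r$ resources per element, SMCP can be approximated within $O(N^{(r-1)/4+\varepsilon})$ with no budget violation, for every monotone submodular objective. This guarantee is unconditional, while its optimality rests on the Dense versus Random conjecture. We do not claim optimality for each individual budget above $\sqrt N$. The degree of the running time grows very quickly with $r$ and $1/\varepsilon$, so the algorithm is not practical as stated, and we report no experiments.

## Appendix: Removing Free Elements and Expensive Resources

We justify the assumption made in the proof of Theorem 7 by induction on $r$. Instances with $r=0$ or with budget below 1 are trivial.

Let $F=\{j:\Gamma(j)=\emptyset\}$. Add $F$ to the output and replace $g$ by $g(\cdot\mid F)$. This preserves any approximation guarantee.

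Call a resource *expensive* if it costs more than $b/(2r)$. An optimal solution uses fewer than $2r$ expensive resources. Its elements are therefore covered by at most $2r$ groups: those that use no expensive resource, and, for each expensive $u$ in use, those that use $u$. One group has value at least $\mathrm{OPT}/(2r)$.

Accordingly, we solve the following instances and return the best result.

1. The instance restricted to elements that use no expensive resource. It satisfies the assumption.
2. For each expensive $u$ with $c(u)\le b$, the instance restricted to elements that use $u$, with $u$ deleted from their resource sets and with budget $b-c(u)$. Here each element uses at most $r-1$ resources, so the induction hypothesis applies.

All the resulting solutions are feasible for (1). With $N$ held fixed, the exponent $(r-1)\beta(1-\beta)$ is nondecreasing in $r$ and $b$. The reduction therefore loses only a constant factor, and it creates $O(N^r)$ instances in total. ∎

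## References

[1] J. Du, Z. Hua, S. Yang. Variational optimization for the submodular maximum coverage problem. arXiv:2006.05583, 2020.

[2] R. Iyer, J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. NIPS, 2013.

[3] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[4] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 2004.

[5] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 2011.

[6] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC, 2010.

[7] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, G. Rabanca. The densest $k$-subhypergraph problem. *SIAM Journal on Discrete Mathematics*, 2018.

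[8] E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. SODA, 2017. arXiv:1611.07866.

[9] E. Chlamtáč, Y. Makarychev, A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. APPROX, 2023.

[10] R. Taylor. Approximation of the quadratic knapsack problem. *Operations Research Letters*, 2016.

[11] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[12] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 2000.

[13] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA, 2013.

[14] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, M. Li. Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 1999.

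[15] S. Fujishige. *Submodular Functions and Optimization*. Second edition, Elsevier, 2005.
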